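# Exact match-adaptive randomization inference in expected polynomial time for pair, multiple-control and full matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an observational study, matched sets are chosen after treatment is observed. A randomization test that conditions on the match should therefore use only the assignments that would have reproduced it. Pimentel and Yu (2024) characterized these assignments for optimal pair matching on a univariate score, by an enumeration that can take exponential time even on average. We give an algorithm that samples exactly from the conditional distribution in expected polynomial time, whatever the scores and propensities. It also covers matching with multiple controls, full matching, convex distances, calipers, and balance constraints on a fixed number of categories. The expectation is over the treatment assignment and cannot be removed: in the worst case, even approximate sampling is NP-hard. We also give extensions to fitted logistic propensity scores and to two settings with multivariate distances.

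*Keywords:* matching, $Z$-dependence, permutation test, exact sampling, full matching, average-case complexity.

## 1 Introduction

In a stratified experiment the strata exist before anyone is treated, and permuting treatment within strata reproduces the randomization that was actually used. Matched observational studies borrow this analysis, but their strata are built from the observed treatments. Many permutations within matched sets would have led to different sets. Keeping those permutations in the reference distribution can inflate the Type I error rate.

Pimentel and Yu (2024) addressed this problem for optimal pair matching on absolute differences in a score. Their Proposition 2 identifies the permutations under which the match stays optimal. Their Proposition 3 deduces Type I error control when propensity scores are known. Two limitations remain. Their algorithm lists exponentially many permutations, and their rejection variant comes with no bound on its running time. The characterization is also specific to pairs, and they leave multiple controls, full matching, balance constraints and Mahalanobis distances as open problems.

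Our main result, Theorem 1, is an exact sampler with polynomial expected running time. It covers their design, multiple controls, full matching, and balance constraints of fixed dimension. It needs no assumption on the spacing of the scores and no bound keeping propensities away from zero or one. We also show that a worst-case polynomial guarantee is impossible unless NP = RP, even for their design. For multivariate distances we obtain polynomial time under narrow calipers or rare treatment.

## 2 Background and literature review

**2.1 Inference after inexact matching.** Discrepancies within matched pairs need not vanish in large samples (Sävje 2022), and they can invalidate the uniform permutation test (Guo and Rothenhäusler 2023). Pimentel and Huang (2024) weight permutations by propensity odds while holding the sets fixed. They call the remaining dependence of the sets on treatment *$Z$-dependence*; see also Pashley et al. (2021).

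Later work largely avoids the conditional distribution of treatment. Li (2024) permutes outcomes instead, which allows any matching algorithm but requires estimating or bounding ratios of outcome densities. Jin (2026) studies when the unadjusted test is asymptotically valid. The Markov chain tests of Besag and Clifford (1989) could be applied here and would be valid. They do not supply independent draws, however, and may have little power if the chain mixes poorly. We know of no earlier polynomial-time guarantee for sampling treatment given an optimal match.

**2.2 Exact sampling with branching particles.** Our sampler adapts several existing ideas.

- Andrieu et al. (2012) obtain exact draws from a branching process that is tuned by a preliminary particle filter and dominated uniformly over a distinguished path.
- Deligiannidis et al. (2020) accept a path using an upper bound whose distribution does not depend on that path. Their polynomial bound concerns Markov models with weights bounded away from zero, whereas our constraints are hard and non-Markov.
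- Ratios like those in (3) below govern the approximate sampler of Randall and Sinclair (2000) for self-avoiding walks, where a polynomial bound on the ratios is taken as a conjecture.

The main new observation is that optimality of the match forces these ratios to be small on average.

## 3 Formal framework and the cost of enumeration

**3.1 Setup for a general optimal design.** There are $N$ units, with covariates and potential outcomes collected in $\mathcal F$. All probabilities are conditional on $\mathcal F$. The treatments $Z_i$ are independent, with $\mathbb P(Z_i=1)=\lambda_i\in(0,1)$. For an assignment $z_V$ on a set of units $V$, write
$$Q(z_V)=\prod_{i\in V}\lambda_i^{z_i}(1-\lambda_i)^{1-z_i}.$$
Except in §5.2, the $\lambda_i$ are known and the ingredients of the design depend only on covariates.

A *match* partitions the units into matched sets and unmatched singletons, under one of two rules.

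- **(S1)** Each set has one treated unit, and its number of controls lies in a prescribed set of positive integers. This includes pair, fixed-ratio and variable-ratio matching (Ming and Rosenbaum 2000).
- **(S2)** Each set has either one treated unit and $1$ to $b_0$ controls, or one control and $1$ to $b_1$ treated units, where $b_0,b_1\le\infty$. This is full matching (Rosenbaum 1991; Hansen 2004).

An *edge* joins a treated unit and a control in the same set. Let $e_i$ indicate that unit $i$ is matched. The investigator minimizes
$$\sum_{\text{edges }\{i,j\}} d(i,j)+\sum_{i\text{ unmatched}}\kappa_i(z_i)+\Psi\Big(\sum_i\rho_i(z_i,e_i)\Big).\tag{1}$$
Here $d$ is symmetric with values in $[0,\infty]$, and edges of infinite distance are forbidden. The penalties $\kappa_i$ and $\Psi$ are finite, and the $\rho_i$ are integer vectors. We call $\sum_{i\in V}\rho_i(z_i,e_i)$ the *tally* of $V$. Let $R$ bound the number of values that the tally of any one set $V$ can take.

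A large constant $\kappa_i$ forces as many units as possible to be matched, and large values of $\Psi$ enforce constraints. Without the last term of (1) we have $R=1$. Fixing the total number of matched controls gives $R\le N+1$. Fine balance of pairs on $c$ categories gives $R\le(2N+1)^c$.

A *score design* has scores $x_1\le\dots\le x_N$ and $d(i,j)=\varphi(|x_i-x_j|)$, where $\varphi:[0,\infty)\to[0,\infty]$ is convex and nondecreasing. Infinite values of $\varphi$ express a caliper. The design of Pimentel and Yu has pairs, $\varphi(u)=u$, a large constant $\kappa_i$, and $R=1$.

Ties in (1) arise even with distinct scores, so a rule is needed to break them. We give an edge $\{i,j\}$ with $i<j$ the cost
$$\tilde d(i,j)=\big(d(i,j),\ (i-j)^2,\ 2^{Ni+j}\big),$$
add the penalties to the first coordinate, and compare totals lexicographically. The best match is then unique.

The *record* $\mathcal M(z)$ is the partition given by the best match, together with the number of treated units in each part. For pairs this is the object $(\mathcal M_{opt},\mathcal U_{opt})$ of Pimentel and Yu. With $\mathcal M=\mathcal M(Z)$, our target is
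$$\mathbb P(Z=z\mid\mathcal M,\mathcal F)\ \propto\ Q(z)\,\mathbf 1\{\mathcal M(z)=\mathcal M\}.\tag{2}$$

**3.2 Enumeration is exponential on average: a small example.** Pimentel and Yu group overlapping pairs into *components*. They group consecutive components with no unmatched unit between them into *meta-components*. For each meta-component, their Algorithm 2 lists all ways of reversing components that preserve the match.

Take $N=4n+1$ and $\lambda_i=1/2$, with the last score very far from the others. Suppose the last unit is a control and each successive group of four has two treated units. Then there is one meta-component, and every reversal preserves the match. Of the six possible patterns in a group, four give two components and two give one. The expected length of the list is therefore at least
$$\frac12\Big(\frac{4\cdot4+2\cdot2}{16}\Big)^n=\frac12\Big(\frac54\Big)^n.$$

## 4 Sampling the conditional distribution in expected polynomial time

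We proceed in three stages. We first split the sample into blocks with few possible assignments, then bound the dependence between blocks, and finally turn that bound into a sampler. Proofs are in Appendix B.

**Definition 1.** Let $\mu$ be a record on a set of units $V$. An assignment $z_V$ is *compatible* with $\mu$ if it has the recorded counts and $\mu$ is its best match among the matches of $V$ with the same tally. Let $A(\mu)$ be the set of compatible assignments, and put $q(\mu)=Q(A(\mu))$.

A *check* decides either whether $z_V\in A(\mu)$ or whether $\mathcal M(z)=\mathcal M$. It amounts to solving one matching problem. For score designs this takes time polynomial in $N$ and $R$ (Appendix A).

**4.1 A single block: directions and pivots.** In a score design, cut the sequence $1,\dots,N$ at each gap between consecutive units that no matched set straddles. The resulting intervals $B_1,\dots,B_K$ are the *blocks*.

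Pimentel and Yu showed that overlapping pairs must be reversed together. Larger sets are less rigid, because the center of a set can move. Orient each edge from treated to control. It turns out that all edges over a gap point the same way, and that this direction changes at most once in a block.

**Proposition 1.** *In a score design, the record determines, in polynomial time, a list $C_k$ of at most $2|B_k|$ assignments that contains every assignment compatible with the record on $B_k$.*

**4.2 Many blocks: bounding their dependence.** This stage and the next hold for any distance $d$. They apply to any rule that groups the parts of the record into ordered blocks $B_1,\dots,B_K$ and supplies lists $C_k$ containing the compatible assignments.

For $0\le k\le n\le K$, let $A_{kn}$ be the set of assignments compatible with the record on $B_{k+1}\cup\dots\cup B_n$. The one exception is $A_{0K}=\{z:\mathcal M(z)=\mathcal M\}$, the support of (2). Put $q_{kn}=Q(A_{kn})$, with $q_{nn}=1$, and define
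$$\Lambda=\sum_{1\le k\le n\le K}\frac{q_{0k}\,q_{kn}}{q_{0n}}.\tag{3}$$
Each term is the reciprocal of the probability that two independently drawn compatible pieces remain compatible when joined. A term can be large for a particular record, but such a record is correspondingly unlikely to be observed.

**Proposition 2.** *Suppose the sets $B_1\cup\dots\cup B_k$ always belong to a fixed family of $J$ sets. Then $\mathbb E\Lambda\le R^2J^2$.*

For the blocks of §4.1 these sets are initial intervals, so $J=N$.

**4.3 From approximate weights to exact draws.** Let $\omega_n=|C_{n+1}|$ for $0\le n<K$, let $\omega_K=1$, and put $\Omega=\sum_n\omega_n$.

Given positive numbers $\beta_1,\dots,\beta_K$, define a random tree with a root at level $0$. For each $y\in C_k$, each node at level $k-1$ has an independent $\mathrm{Poisson}(\beta_kQ(y))$ number of children labeled $y$. We use the following terms.

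- A *leaf* is a node at level $K$.
- The *load* of a node at level $n$ is $\omega_n$.
- A node at level $n$ is *live* if the labels along its path lie in $A_{0n}$.
- Let $v$ be a leaf and $u$ a node at level $n$, and let $k$ be the last level shared by their paths. Then $u$ is *visible from* $v$ if the labels on the path to $u$ at levels $k+1,\dots,n$ lie in $A_{kn}$. In particular, all nodes on the path to $v$ are visible.

Visibility ignores the labels on the path to $v$. This is what makes the following algorithm exact.

**Algorithm 1.** For $m=1,2,4,\dots$, run the following round with fresh randomness until some round returns an assignment.

1. *Pilot.* Start with $m$ empty sequences and $\hat q_0=1$. For $k=1,\dots,K$:
   - Extend each sequence by every $y\in C_k$. Keep the extensions in $A_{0k}$, giving each the weight $\hat q_{k-1}Q(y)/m$.
   - Let $\hat q_k$ be the total weight. End the round if it is zero.
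   - Draw $m$ of the extensions independently, in proportion to weight.
2. Set $\beta_1=m/\hat q_1$, $\beta_k=\hat q_{k-1}/\hat q_k$ for $k\ge2$, and $H=50m\Omega$.
3. Generate the live nodes of the tree. End the round as soon as their total load exceeds $H$, or if no leaf is live. Otherwise choose $v$ uniformly among the $L$ live leaves.
4. In the same tree, generate the nodes visible from $v$. End the round as soon as their total load exceeds $H$. Otherwise let $D$ be the number of visible leaves.
5. With probability $L/D$, return the labels on the path to $v$.

**Proposition 3.** *For every attainable record, Algorithm 1 terminates almost surely and its output has distribution (2). Given the record, its expected number of checks is $O(\Omega\Lambda)$.*

The algorithm does not need to know $\Lambda$. Errors in the pilot affect only the running time.

**4.4 Implications for hypothesis testing.** Let $T$ be any test statistic, and let $Z^{(1)},\dots,Z^{(s)}$ come from independent runs of Algorithm 1. Define
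$$\hat p=\frac{1+\#\{j:T(Z^{(j)},Y)\ge T(Z,Y)\}}{s+1}.$$

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every score design, all scores and all $\lambda_1,\dots,\lambda_N\in(0,1)$.*

*(a) Algorithm 1, with the blocks of §4.1, samples exactly from $\mathbb P(Z\mid\mathcal M,\mathcal F)$.*

*(b) Averaged over $Z$ and its own randomness, it makes at most $CR^2N^3$ checks. Its expected running time is polynomial in $N$ and $R$.*

*(c) Fix $\varepsilon>0$, and set $\hat p=1$ if the $s$ runs need more than $CsR^2N^3/\varepsilon$ checks in total. This happens with probability at most $\varepsilon$. With or without this cap, under the sharp null hypothesis of no effect,*
$$\mathbb P(\hat p\le\alpha\mid\mathcal M,\mathcal F)\le\alpha\qquad\text{for all }\alpha\in(0,1).$$

The capped test thus has a deterministic polynomial budget and remains valid for every record. Confidence sets for an additive effect follow by inversion, and one collection of draws serves for all hypothesized effects.

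## 5 Practical considerations and limits

**5.1 A quadratic bound for the original design.** In the design of Pimentel and Yu, meta-components are conditionally independent. One can propose independent reversals of the components in a meta-component until a proposal is accepted. This is their rejection idea, applied to one meta-component at a time. The argument behind Proposition 2 bounds its cost.

**Proposition 4.** *Consider pair matching on absolute score differences, with as many pairs as possible and no caliper. Suppose $\delta\le\lambda_i\le1-\delta$. Suppose also that no nontrivial combination of the scores with coefficients in $\{0,\pm1,\pm2\}$ vanishes, as holds almost surely when the scores have a joint density. Then rejection within meta-components samples (2) exactly in $O(N^2/\delta)$ expected arithmetic operations.*

**5.2 Fitted propensity scores.** A score fitted to the study data itself depends on $Z$. For a logistic model we can condition on the sufficient statistic, following Rosenbaum (1984), and keep a running time guarantee.

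Suppose $\operatorname{logit}\lambda_i=\theta^\top X_i$, where $\theta$ is unknown and $X_i\in\{-b,\dots,b\}^p$. Let $G=\sum_iZ_iX_i$. The score design may now depend on $G$, as it does when one matches on the maximum likelihood fit. When $G=g$, let $Q_g$ be a fitted model whose likelihood is at least half the supremum.

**Proposition 5.** *Run Algorithm 1 with $Q_g$ in place of $Q$, adding the condition $G=g$ to $A_{0K}$. For every $\theta$, the output has distribution $\mathbb P(Z\mid G,\mathcal M,\mathcal F)$, so $\hat p$ is valid in finite samples. The expected number of checks is $O\big((2bN+1)^pR^2N^3\big)$.*

**5.3 Multivariate distances.** Consider pair matching with as many pairs as possible, no tally, and an arbitrary distance.

When all distances are finite, meta-components have a multivariate analogue. For a matched unit $i$, let $u(i)$ be the unmatched unit minimizing $\tilde d(i,\cdot)$. The *ball* of $i$ consists of $i$ and the units $j$ with $\tilde d(i,j)<\tilde d(i,u(i))$. If no unit is unmatched, the ball is the whole sample. Link each matched unit to its partner and to the members of its ball, and call the connected components *clusters*.

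**Proposition 6.**

*(a) Suppose $d$ is arbitrary except that a caliper forbids edges with $|i-j|>w$. Then (2) can be sampled exactly with $O(4^wN^3)$ expected checks.*

*(b) For any finite distance, the clusters are independent under (2).*

*(c) Suppose $d$ is a Mahalanobis distance on $\mathbb R^p$, or its square, and all pairwise distances are distinct. If $\max_i\lambda_i\le1/\{120(6^p+2)^2\}$, then (2) can be sampled exactly in $O(N)$ expected arithmetic operations once the clusters are found.*

Part (c) holds for every such arrangement of the covariates, although its threshold is far below usual treatment rates.

**5.4 Why the guarantee must be an average.** No analogue of Theorem 1(b) can be expected to hold for every record.

**Proposition 7.** *Consider pair matching on absolute differences of integer scores given in binary, with all $\lambda_i=1/2$. Suppose that, for every score vector and observed assignment, some algorithm samples within total variation distance $1/2$ of (2) in expected time polynomial in the input length. Then NP = RP.*

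## 6 Discussion

Conditioning on an optimal match is hard for some records and tractable on average over the records that a study produces. The reason is that every piece of an optimal match is optimal for its own units, which limits how many records one assignment can support. This argument does not require a description of the support in (2), and so it extends beyond pairs.

The results are theoretical. We report no numerical experiments, and a study with tens of thousands of units would probably need a faster implementation than Theorem 1(b) guarantees. The bounds in Theorem 1 and Proposition 5 also assume a correct treatment model. Polynomial-time sampling for unrestricted Mahalanobis matching remains open, as does sensitivity analysis conditional on the match.

## A Additional details for the algorithm

**A.1 Performing a check.** By Lemma 2 below, a best match for a given tally orders its sets consistently. That is, the treated units of an earlier set precede those of a later set, and the same holds for controls.

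Such a match can be built by passing through the treated units and the controls in order. The state consists of the numbers of treated units and controls passed, the tally so far, and the type and size of the open set, if any. A step leaves a unit unmatched, opens a set, adds a unit to it, or closes it. While a set is open we pass only units whose treatment is opposite to that of its center, so the state identifies the center.

There are $O(N^3R)$ states, each with boundedly many transitions. A shortest-path computation gives the best match for each tally. Adding $\Psi$ and minimizing gives the overall best match.

**A.2 Cost model.** Arithmetic operations, logarithms, evaluations of the functions in (1), and uniform variates have unit cost. Poisson counts are generated from exponential arrivals, only when needed and only until the load exceeds $H$. Counts generated in step 3 are retained in step 4. Apart from its checks, a round then takes $O(Nm\Omega)$ operations.

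## B Proofs of main results

### B.1 Supporting lemmas

**Lemma 1.**

*(i) Every $z$ is compatible with $\mathcal M(z)$. If $z_V\in A(\mu)$ and $\mu'$ consists of some of the parts of $\mu$, covering $V'$, then $z_{V'}\in A(\mu')$.*

*(ii) For every $V$, $\sum_{\mu\text{ on }V}q(\mu)\le R$.*

*Proof.* (i) The first claim is immediate. For the second, suppose a better match of $V'$ had the same tally as $\mu'$. Substituting it into $\mu$ would preserve the tally of $V$ and lower the cost, because every term other than $\Psi$ is additive.

(ii) Each $z_V$ has at most one best match for each tally, so it is compatible with at most $R$ records. Average over $z_V$. ∎

Part (i) shows that the sets $A_{kn}$ are *hereditary*: a member of $A_{kn}$ restricts to a member of $A_{k'n'}$ whenever $k\le k'\le n'\le n$. In particular, every $q_{kn}$ is positive for an attainable record.

The next lemma is the usual uncrossing argument, adapted to full matching. We use the following *pruning* step under (S2). Take any bipartite multigraph with treated degrees at most $b_0$ and control degrees at most $b_1$. Repeatedly delete an edge whose endpoints both have degree at least two. The result is a union of stars, and hence a match. It has the same matched units and tally, and pruning does not raise the cost.

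**Lemma 2.** *In a score design, a match that is best for its tally has no two treated–control edges $(t,c)$, $(t',c')$ with $t<t'$ and $c>c'$.*

*Proof.* Replace these edges by $(t,c')$ and $(t',c)$, which preserves all degrees. The differences $x_t-x_{c'}$ and $x_{t'}-x_c$ lie between $x_t-x_c$ and $x_{t'}-x_{c'}$ and have the same sum. Since $u\mapsto\varphi(|u|)$ is convex, the first cost coordinate does not increase. The second falls by $2(t'-t)(c-c')>0$. Under (S1) the result is already a match, and under (S2) we prune it. Either way we obtain a better match with the same tally. ∎

The last two lemmas concern pair matching with finite distances, no tally, and as many pairs as possible. All unmatched units then have the same treatment. By symmetry we take them to be controls, and we call their set $U$. For a union $V$ of recorded pairs, call $z_V$ *acceptable* if each pair has one treated unit and these pairs form the best match of $V\cup U$.

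The symmetric difference of two matches covering all treated units splits into *chains* and *cycles*. In a chain $t_1,\dots,t_r$ of treated units, $t_1$ takes an unmatched control and each $t_{j+1}$ takes the old partner of $t_j$. In a cycle, $t_1$ instead takes the old partner of $t_r$. Each chain or cycle can be applied on its own. Hence a match is best exactly when no chain or cycle improves it.

**Lemma 3.** *Partition the matched units into unions of clusters. An assignment in which $U$ consists of controls reproduces the record if and only if it is acceptable on each class of the partition.*

*Proof.* Necessity follows from Lemma 1. For sufficiency, suppose some chain or cycle improves the match. Whenever it gives a treated unit $t$ the old partner of a unit in another class, that partner lies outside the ball of $t$. Give $t$ the cheaper control $u(t)$ instead.

If no such replacement is needed, the chain or cycle lies in one class. Otherwise the replacements cut it into chains, each within one class, whose cost changes have a negative sum. One of these chains, applied alone, improves the match. Both cases contradict acceptability. ∎

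Now let $d(i,j)=|x_i-x_j|$ with distinct scores. A *run* is a maximal interval of matched units. The *sorted match* of a balanced assignment pairs the $j$th treated unit with the $j$th control.

For a run with $k$ blocks, let $\ell_1,\dots,\ell_k$ be their lengths on the score scale. Let $g_0,\dots,g_k$ be the gaps before, between and after them. The outer gaps extend to the flanking unmatched controls, and are infinite where there is none. Put $\sigma_r=1$ if block $r$ begins with a control and $\sigma_r=-1$ otherwise. The following lemma gives a closed form for the upward and downward tests of Pimentel and Yu.

**Lemma 4.** *Suppose the recorded pairs of a run $I$ are the sorted match of $z_I$. For $r=1,\dots,k$, define*
$$\Delta_r=\sum_{j\le r}(g_{j-1}+\sigma_j\ell_j),\qquad \Delta'_r=\sum_{j\ge r}(g_j-\sigma_j\ell_j).$$
*Then $z_I$ is acceptable if all these sums are positive, and unacceptable if one is negative.*

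*Proof.* By Lemma 2, no cycle improves a sorted match. An improving chain may be taken to start with $u(t_1)$, which flanks $I$. So $z_I$ is unacceptable exactly when replacing some control $c\in I$ by a flanking control, and sorting again, improves the match.

The total distance of a sorted match is $\int|h(x)|\,dx$, where $h(x)$ counts its controls minus its treated units to the left of $x$. The function $h$ has sign $\sigma_r$ inside block $r$ and vanishes between blocks. Replacing $c$ by the left flank adds one to $h$ between the flank and $x_c$. The distance therefore changes by $f(x_c)$, where $f$ is zero at the flank, has slope $\sigma_r$ on block $r$, and has slope $1$ elsewhere.

The value of $f$ at the end of block $r$ is $\Delta_r$. If all $\Delta_r$ are positive, then $f$ is positive throughout $I$. If one is negative, the first such block has $\sigma_r=-1$. That block ends with a control, and replacing this control improves the match. The right flank gives the sums $\Delta'_r$ by reflection. ∎

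### B.2 Proof of Proposition 1

A singleton block has its treatment recorded. Consider a larger block and a compatible assignment, with edges oriented from treated to control.

Every gap inside the block is crossed by an edge. Two edges crossing a gap in opposite directions would contradict Lemma 2, so each gap has a direction. Call an interior unit a *pivot* if its two adjacent gaps have different directions. No edge passes over a pivot, so a pivot has its own edges on both sides. These point away from it if it is treated and toward it if it is a control. Successive pivots therefore have opposite treatments.

*There is at most one pivot.* Under (S1) this is immediate, because a control has at most one edge.

Under (S2), suppose $a<b$ are successive pivots. The edges crossing the gaps between them lie in $[a,b]$ and share a direction. By Lemma 2 we can list their left and right ends as $(l_1,r_1),\dots,(l_n,r_n)$, with both sequences nondecreasing. Then $l_1=a$ and $r_n=b$. Also $l_{j+1}<r_j$: the two units differ in treatment, and $l_{j+1}>r_j$ would leave the gap after $r_j$ uncrossed.

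Replace these $n$ edges by the $n-1$ edges $(l_{j+1},r_j)$. Each new edge lies within $(l_j,r_j)$, so the first cost coordinate does not increase and the second strictly decreases. Units $a$ and $b$ each lose one edge but keep an edge on their outer side. All other degrees are unchanged. Pruning now gives a better match with the same tally, a contradiction.

Hence there are at most $2+2(|B_k|-2)\le2|B_k|$ patterns of directions.

*A pattern and the record determine the assignment.* The treatments of unmatched units are recorded. The smallest member of a matched set has an edge to its right, so it is treated exactly when the gap after it points right. The treatment of the largest member is determined in the same way. This settles pairs.

For a larger set, the recorded count gives the treatment of its center. If the smallest or largest member has that treatment, it is the center. Otherwise the center has edges on both sides, so it is the unique pivot.

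Applying these rules to each pattern, and discarding patterns for which they fail, gives $C_k$. ∎

### B.3 Proof of Proposition 2

The terms of (3) with $k=n$ contribute $K\le J$. Fix sets $V\subsetneq V'$ in the family, and consider the term, if there is one, with $B_1\cup\dots\cup B_k=V$ and $B_1\cup\dots\cup B_n=V'$.

Let $\mu$ be a record on $V'$ that splits into records $\mu_1$ on $V$ and $\mu_2$ on $V'\setminus V$. Let $E_\mu$ be the event that every part of $\mu$, with its count, appears in $\mathcal M$. On $E_\mu$, the numerator of our term is $q(\mu_1)q(\mu_2)$. Its denominator is $\mathbb P(E_\mu)$ if $V'$ is the whole sample. Otherwise the denominator is $q(\mu)$, which is at least $\mathbb P(E_\mu)$ by Lemma 1(i).

In both cases, $E_\mu$ contributes at most $q(\mu_1)q(\mu_2)$ to the expectation of the term. By Lemma 1(ii), that expectation is at most
$$\sum_{\mu_1\text{ on }V}q(\mu_1)\sum_{\mu_2\text{ on }V'\setminus V}q(\mu_2)\le R^2.$$
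Thus $\mathbb E\Lambda\le J+R^2J(J-1)/2\le R^2J^2$. ∎

### B.4 Proof of Proposition 3

Fix the record. We use only that the sets $A_{kn}$ are nonempty and hereditary, and that $A_{k-1,k}\subseteq C_k$.

*Exactness.* Condition on a completed pilot. By heredity, ancestors of live nodes are live and ancestors of visible nodes are visible. Steps 3 and 4 can therefore generate these sets from the root. Every live node is also visible from every leaf. It follows that $L\le D$, and that the load limit in step 4 implies the one in step 3.

Let $S_v$ be the total load and $D_v$ the number of leaves visible from $v$. For $z\in A_{0K}$,
$$\mathbb P(\text{the round returns }z)=\mathbb E\sum_{v\text{ with path labels }z}\frac{\mathbf 1\{S_v\le H\}}{D_v}.$$

A Poisson variable $\xi$ satisfies $\mathbb E[\xi f(\xi-1)]=\mathbb E\xi\cdot\mathbb Ef(\xi)$. Apply this identity at each level along the path to $v$, as in the spine construction of Lyons et al. (1995). Since $\prod_k\beta_k=m/\hat q_K$, we obtain
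$$\mathbb P(\text{the round returns }z)=\frac{m\,Q(z)}{\hat q_K}\ \mathbb E^*\Big[\frac{\mathbf 1\{S\le H\}}{D}\Big].\tag{4}$$
Under $\mathbb E^*$, the tree has a distinguished path labeled $z$. Each node on this path at levels $0,\dots,K-1$ also has independent offspring and descendants with the original distribution. The variables $S$ and $D$ refer to the distinguished leaf.

Visibility does not involve the labels on the distinguished path, so the expectation in (4) does not depend on $z$. Every round therefore returns $z$ with probability proportional to $Q(z)\mathbf 1\{z\in A_{0K}\}$, whatever the pilot.

*Accuracy of the pilot.* We use a standard martingale argument for particle filters; compare Cérou et al. (2011). If the pilot ends early, set all later weights to zero.

Fix $n$. For $1\le k\le n$ and $y\in A_{0k}$, let $h_k(y)$ be the $Q$-probability that a continuation of $y$ to level $n$ lies in $A_{0n}$. Heredity gives $h_k\le q_{kn}$. Let $M_k$ be the weighted sum of $h_k$ over the extensions kept at stage $k$. Then $M_1=q_{0n}$ and $M_n=\hat q_n$.

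If $y_1,\dots,y_m$ are the sequences drawn at stage $k<n$, then
$$M_{k+1}=\frac{\hat q_k}{m}\sum_{j=1}^m h_k(y_j).$$
So $(M_k)$ is a nonnegative martingale, and the conditional variance of $M_{k+1}$ is at most $\hat q_kq_{kn}M_k/m$.

Let $\tau$ be the first $k$ with $\hat q_k/q_{0k}\notin[1/2,3/2]$. Summing the conditional variances before $\tau$ gives
$$\operatorname{Var}(M_{n\wedge\tau})\le\frac{3q_{0n}}{2m}\sum_{1\le k<n}q_{0k}q_{kn}.$$
On $\{\tau=n\}$ we have $|M_{n\wedge\tau}-q_{0n}|>q_{0n}/2$. Chebyshev's inequality and a sum over $n$ yield
$$\mathbb P(\tau\le K)\le6\Lambda/m.\tag{5}$$

*Probability of success.* Suppose $m\ge100\Lambda$ and all the ratios $\hat q_k/q_{0k}$ lie in $[1/2,3/2]$. Classify nodes by the level at which they leave the distinguished path. Under $\mathbb E^*$, the expected number of visible nodes at level $n\ge1$ is then
$$\frac{m\,q_{0n}}{\hat q_n}+\sum_{k=1}^n\frac{\hat q_k\,q_{kn}}{\hat q_n}.$$
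The first term lies in $[2m/3,2m]$, and the sum is at most $3\Lambda\le0.03m$. Hence $\mathbb E^*S\le2.03m\Omega$, and Markov's inequality gives $\mathbb P^*(S\le H)\ge0.95$.

Put $\nu=mq_{0K}/\hat q_K\ge2m/3$. By (4) and the Cauchy–Schwarz inequality, the round succeeds with probability
$$\nu\,\mathbb E^*\Big[\frac{\mathbf 1\{S\le H\}}{D}\Big]\ \ge\ \frac{\nu\,\mathbb P^*(S\le H)^2}{\mathbb E^*D}\ \ge\ \frac{0.95^2\,\nu}{\nu+0.03m}\ >\ 0.86.$$
Together with (5), each round with $m\ge100\Lambda$ succeeds with probability at least $0.94\times0.86>3/4$.

*Running time.* A round makes at most $m\Omega+2H=101m\Omega$ checks. Let $m_0\le200\Lambda$ be the first power of two that is at least $100\Lambda$. The expected total number of checks is at most
$$101\,\Omega\,m_0\Big(1+\sum_{j\ge0}2^j4^{-j}\Big)=O(\Omega\Lambda).\qquad∎$$

### B.5 Proof of Theorem 1

Proposition 1 gives $\Omega\le2N+1$, and Proposition 2 gives $\mathbb E\Lambda\le R^2N^2$. Parts (a) and (b) now follow from Proposition 3 and Appendix A.

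Under the sharp null hypothesis, $Y$ is a function of $\mathcal F$. Algorithm 1 uses $Z$ only through $\mathcal M$. Hence $Z,Z^{(1)},\dots,Z^{(s)}$ are independent and identically distributed given $(\mathcal M,\mathcal F)$, and their exchangeability makes $\hat p$ valid. The cap can only increase $\hat p$. By Markov's inequality it is exceeded with probability at most $\varepsilon$. ∎

### B.6 Proof of Proposition 4

An unmatched unit between $i$ and $j$ is closer to $i$ than $j$ is, so balls stay within runs. Pairs also stay within runs, because an optimal pair cannot straddle an unmatched unit. By Lemma 3, the runs, which are the meta-components, are independent under (2).

Let $\mu$ be the record on a run $I$, with $k(\mu)$ blocks. By Lemma 2, $A(\mu)$ consists of the assignments whose sorted match is $\mu$. Pairs have no pivots, so by B.2 these are exactly the assignments obtained by reversing whole blocks.

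We can therefore draw from $Q$ conditioned on $A(\mu)$, and test the draw by Lemma 4, in $O(k(\mu))$ operations. The assumption on the scores ensures that no sum in that lemma vanishes. Preparing the blocks and writing out the final assignment take $O(N)$ operations in total.

Let $q_e(\mu)$ be the $Q$-probability of acceptability when the unmatched units have treatment $e$. The expected number of proposals is $q(\mu)/q_e(\mu)$. The probability of observing the run $I$ with this $\mu$ and $e$ is at most $q_e(\mu)$. Summing over both values of $e$, the expected cost is
$$O\Big(N+\sum_I\sum_\mu k(\mu)\,q(\mu)\Big),$$
where $\mu$ ranges over records that match all of $I$.

Let $\pi(i,j)$ be the probability that units $i+1,\dots,j$ are balanced, with $\pi(j,j)=1$. The blocks of a sorted match end exactly at its balanced initial segments. The double sum therefore equals $\sum_{i<l\le j}\pi(i,l)\pi(l,j)$.

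For $|t|\le\pi$ we have $|1-\lambda_r+\lambda_re^{\mathrm it}|\le\exp(-\delta t^2/\pi^2)$. Fourier inversion then gives $\pi(i,j)=O\big(\{\delta(j-i)\}^{-1/2}\big)$ for $j>i$. Each value of $l$ contributes $O(N/\delta)$, and the result follows. ∎

### B.7 Proof of Proposition 5

Given $G=g$, the design is fixed. Shrinking $A_{0K}$ preserves heredity, so Proposition 3 applies. Every logistic model assigns equal probability to all $z$ with $G(z)=g$. The output and the true conditional distribution are therefore both uniform on $A_{0K}$, and validity follows as in B.5.

Repeat B.3 under $Q_g$, with each event $E_\mu$ intersected with $\{G=g\}$. This gives
$$\sum_{z:G(z)=g}Q_g(z)\,\Lambda(z)\le R^2N^2.$$
The true probability of any such $z$ is at most $2Q_g(z)$. Summing over the at most $(2bN+1)^p$ values of $g$, and using $\Omega\le 2N+1$, completes the proof. ∎

### B.8 Proof of Proposition 6

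(a) Take the individual pairs and unmatched units as blocks, ordered by smallest member, so that $|C_k|\le2$. If $i$ is the smallest member of $B_k$, then $B_1\cup\dots\cup B_k$ consists of $\{1,\dots,i\}$ and a subset of $\{i+1,\dots,i+w\}$. Apply Propositions 2 and 3 with $J\le N2^w$ and $R=1$. Each check is an ordinary assignment problem.

(b) By Lemma 3 the support of (2) is a product over clusters, and $Q$ is a product measure.

(c) For a cluster of $s$ pairs, list its $2^s$ assignments. Test each for an improving chain or cycle by the Bellman–Ford algorithm, taking chains to start at $u(t_1)$. Sampling the cluster then costs $O(2^ss^3)$ operations. It remains to count the possible clusters.

After a linear change of coordinates the distance is Euclidean. The unit sphere has a $0.4$-net with at most $\gamma=6^p$ points. This gives at most $\gamma$ cones covering all directions, such that two directions in one cone form an angle below $60^\circ$. Following Yao (1982), place these cones at each unit $j$, and call the nearest other unit in each cone a *cone neighbor* of $j$.

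Suppose $j\ne i$ lies in the ball of $i$, and let $l$ be the cone neighbor of $j$ in a cone containing $i$. Then $l$ is no farther from $j$ than $i$ is. By the law of cosines, $l$ is strictly closer to $i$ than $j$ is. Repeating this step leads from $j$ to $i$ within the ball of $i$.

In an optimal match, one member of each pair has its partner in its ball. Consequently, all of a cluster $V$ can be reached from any one member by steps of two kinds: to a unit in the current ball, or to a cone neighbor that lies in $V$.

Explore a cluster of size $n$ in breadth-first order from a given member. When processing $j$, first write $\gamma$ bits marking the newly discovered cone neighbors in $V$, with each unit marked only once. Then write a one for each undiscovered unit in the ball of $j$, followed by a zero. These units are the nearest undiscovered units to $j$, so the string determines $V$.

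The string has $n-1$ ones and, after padding with zeros, has length $n(\gamma+2)$. Hence at most
$$\binom{n(\gamma+2)}{n-1}\le\{e(\gamma+2)\}^n$$
sets of size $n$ containing the given unit can ever be clusters.

A fixed set of $2s$ units is a cluster only if exactly $s$ of them are treated. This has probability at most $(4\bar\lambda)^s$, where $\bar\lambda=\max_i\lambda_i$. Since $8e^2/120<1/2$, the expected cost is at most a constant times
$$N\sum_{s\ge1}\{8e^2(\gamma+2)^2\bar\lambda\}^s\,s^3\le N\sum_{s\ge1}2^{-s}s^3=O(N).\qquad∎$$

### B.9 Proof of Proposition 7

We reduce from the NP-complete problem PARTITION (Karp 1972). Given positive integers $a_1,\dots,a_n$, it asks whether $\sum_i\epsilon_ia_i=0$ for some signs $\epsilon_i$.

Put $a=\sum_ia_i$ and $k=n+3$. Place $k$ nonoverlapping pairs between two unmatched controls, with all $k+1$ gaps equal to one and with lengths
$$(\ell_1,\dots,\ell_k)=(k+2)\,(2a,\ 2a_1,\dots,2a_n,\ a,\ 3a).$$
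For an orientation $\sigma$ of the pairs, let $s_r=\sum_{j\le r}\sigma_j\ell_j$, with $s_0=0$. Each $s_r$ is a multiple of $k+2$. In Lemma 4,
$$\Delta_r=r+s_r,\qquad \Delta'_r=(k-r+1)+s_{r-1}-s_k,$$
so none of these sums vanishes. Thus $\sigma$ produces this record exactly when $s_r\ge0$ and $s_{r-1}\ge s_k$ for all $r$. Equivalently, all $s_r\ge0$ and $s_k=0$.

These conditions force $\sigma_1=1$ and $\sigma_k=-1$. Write $\epsilon_i=\sigma_{i+1}$. Then $s_k=0$ becomes
$$2\sum_i\epsilon_ia_i=(1-\sigma_{k-1})\,a,$$
and when this holds all the partial sums are automatically nonnegative.

The support therefore has one point with $\sigma_{k-1}=-1$ and all $\epsilon_i=1$, which we take as the observed assignment. Its other points have $\sigma_{k-1}=1$ and correspond exactly to the solutions of PARTITION.

Solutions come in pairs $\pm\epsilon$, and (2) is uniform on its support. If a solution exists, an exact draw reveals one with probability at least $2/3$. A draw within total variation distance $1/2$ does so with probability at least $1/6$. Stopping the sampler at twelve times its expected time bound leaves a success probability of at least $1/12$. A proposed solution can be verified directly, so PARTITION lies in RP, and NP = RP. ∎
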